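\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\qed}{\hfill$\rule{2mm}{3mm}$}
\newenvironment{proof}{\par\noindent{\bf Proof }}{\qed\par\medskip}
\newcommand{\xhdr}[1]{\paragraph{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{On the Limits of Tiered Allocation Policies\\ When People Weight Probabilities Differently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Heidari, Barocas, Kleinberg and Levy showed that if $n$ people of equal priority share one inverse S-shaped probability weighting function, then the allocation of $r$ units of harm or benefit that they perceive as best has at most two tiers, apart from one exceptional person. We determine how far this conclusion extends when priorities stay equal but weighting functions differ. It holds for every population of inverse S-shaped Prelec functions, and for every population of inverse S-shaped linear-in-log-odds functions. For populations that mix these two standard families there is a sharp threshold in Prelec's elevation parameter $\beta$. If $\beta\le 1$, the conclusion holds. For any fixed $\beta\in(1,2)$ and any finite set of probabilities in $(0,1)$, we construct mixed populations of every sufficiently large size in which, for every total attainable with those probabilities, the optimal allocations are exactly the ones that use only them. Thus the optimum can have any number of tiers, of any relative sizes. We then find the exact worst-case cost of keeping the simple policies, over all populations of inverse S-shaped functions. As $n$ grows with $\rho=r/n$ fixed, they secure a fraction $(1+\sqrt{\rho})/2$ of the maximum perceived benefit, and they come within a factor $(1+\sqrt{1-\rho})^2/(1+2\sqrt{1-\rho})<4/3$ of the minimum perceived harm. Both bounds are tight for every $\rho\in(0,1)$, already with two weighting functions.
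\end{abstract}

\section{Introduction}

A society that hands out a scarce benefit, or imposes an unavoidable harm, often does so by lottery. The lotteries it chooses tend to have a simple form. A draft places the risk on a pool of people and spares everyone else. A permit system guarantees a permit to some applicants and gives equal chances to the rest.

\citet{hbkl} offered an explanation for these forms. People tend to act as if a probability $p$ were some other number $w(p)$, where the \emph{weighting function} $w$ is concave for small $p$ and convex for large $p$. Suppose that a policy gives person $j$ the probability $p_j$, and that the total $\sum_j p_j$ is fixed. Then the policies that minimize the perceived harm $\sum_j w(p_j)$ look like the draft, and the policies that maximize the perceived benefit look like the permit system. The model contains no preference for simplicity, and yet its optima have very few \emph{tiers}, or groups of people who receive the same probability.

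\xhdr{Whose weighting function?}
In that model, every person is an observer as well as a recipient. Observer $i$ applies her own function $w_i$ to everybody's probabilities, and the observers' scores are then combined. The analysis assumes, as a simplification, that all the $w_i$ are equal. Experiments show that they are far from equal \citep{gw,bfe}. When they differ, the objective is governed by their average, and this average need not have the concave-then-convex shape on which the explanation rests. So we ask two questions. How much disagreement can the prediction of few tiers withstand? And when it fails, how far from optimal can the simple policies be?

\xhdr{A stylized example}
Suppose that 25 permits are to be shared among 100 people. Half of them are optimists, with $w(p)=\min\{2p,1\}$: they treat even odds as a sure thing. The other half are skeptics, with $w(p)=\max\{0,(4p-1)/3\}$: they ignore chances below one in four. Both functions are limits of functions with the usual shape. For $p\le 1/4$ the two biases cancel. Hence every policy that guarantees some permits and raffles the others among all remaining people has a perceived benefit of exactly 25. Now form a shortlist of 50 people, give each an even chance, and exclude the rest. The average weight of an even chance is $2/3$, so the perceived benefit is $33\frac13$. With a common weighting function, a shortlist of this kind is never optimal. Here the simple policies obtain only three quarters of its value. We will see that, in large populations with one permit for every four people, no disagreement can make this fraction smaller.

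The functions in this example are extreme, and one might hope that the families used in empirical work behave better. We examine two of the most common, the Prelec family and the linear-in-log-odds family. Each on its own behaves perfectly: however the parameters vary across people, within the range that gives the usual shape, the optimal policies keep their form. Our main construction shows that the two families together can produce \emph{any} prescribed finite set of tiers strictly between $0$ and $1$, in a large enough population. The change occurs exactly when Prelec's elevation parameter is allowed to exceed $1$.

\xhdr{Scope of the analysis}
We keep every other feature of the basic model: there is one kind of harm or benefit, and all recipients have the same priority. The additional tiers that we find are therefore unrelated to any difference in need or desert. They come only from differences in how observers see probabilities. Our results concern what the model can and cannot explain, and they carry no recommendation about which policy to adopt.

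\xhdr{Plan for the paper}
Section~\ref{sec:pw} summarizes the results and reviews earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:few} identifies populations for which the simple policies remain optimal. Section~\ref{sec:many} constructs populations with arbitrary tiers. Section~\ref{sec:cost} proves the tight bounds on the cost of simple policies, and Section~\ref{sec:conclusion} lists open questions. The lemmas are proved in the appendix.

\section{Heterogeneous Probability Weighting}\label{sec:pw}

\xhdr{Two standard families}
The function of \citet{prelec} and the linear-in-log-odds (LLO) function of \citet{ge} and \citet{gw} are
\[
P_{\alpha,\beta}(p)=e^{-\beta(-\ln p)^{\alpha}},
\qquad
L_{\gamma,\delta}(p)=\frac{\delta p^{\gamma}}{\delta p^{\gamma}+(1-p)^{\gamma}} .
\]
The parameters $\alpha$ and $\gamma$ control curvature, and $\beta$ and $\delta$ control elevation. A large $\beta$ lowers the curve, while a large $\delta$ raises it. By a \emph{Prelec function} or an \emph{LLO function} we always mean one with $\alpha,\gamma\in(0,1)$ and $\beta,\delta>0$. This is the range in which the functions are first concave and then convex.

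\xhdr{What disagreement changes}
Table~\ref{tab:summary} lists our results on the number of tiers. The upper bounds hold because each family satisfies a linear differential inequality, and such inequalities survive averaging. The construction of many tiers rests on a cancellation. For $1<\beta<2$, the curvature of $p^{\beta}$, which is a limit of Prelec functions, can be offset as closely as we like by LLO observers. Removing some of those observers then has the same effect as adding observers with negative weights, and this is enough to approximate any curve, up to scaling and an affine term.

\begin{table}[h]
\centering
\begin{tabular}{|p{0.40\textwidth}|p{0.32\textwidth}|l|}
\hline
Weighting functions in the population & Tiers in an optimal allocation & Result\\ \hline
One inverse S-shaped function & at most 3 & Heidari et al.\\ \hline
Any Prelec functions & at most 3 & Theorem~\ref{thm:few}\\ \hline
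Any LLO functions, and any Prelec functions with $\beta\le1$ & at most 3 & Theorem~\ref{thm:few}\\ \hline
LLO functions, and one Prelec function with a given $\beta\in(1,2)$ & any number, for large $n$ & Theorem~\ref{thm:many}\\ \hline
Two inverse S-shaped functions & as many as $n$, for every $n\ge2$ & Proposition~\ref{prop:dissenter}\\ \hline
\end{tabular}
\caption{The number of distinct probabilities in an optimal allocation. Each row applies to both harms and benefits. The bound of 3 counts one exceptional individual as a tier.}
\label{tab:summary}
\end{table}

\xhdr{Prior work}
The closest work is \citet{hbkl}, whose structural theorems we state in Section~\ref{sec:model}. Their optimization problem is a knapsack problem with S-shaped returns, a class studied by \citet{ag}, \citet{sb} and \citet{fht}. In that literature the return of each item is assumed to be S-shaped. In our setting all items have the same return function, but it is an average of inverse S-shaped functions, and the issue is what shape it can take. \citet{pa} study lotteries over network resources for users with different weighting functions and prove that their problem is NP-hard. \citet{grw} study risk sharing under a common distortion function, which may be inverse S-shaped. In both papers each agent evaluates only her own lottery, so weighting functions are not averaged.

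\citet{qs} characterize when all nonnegative combinations of a family of functions change sign at most once, in a given direction. Theorem~\ref{thm:few} establishes this property for the second derivatives of specific weighting functions. \citet{els} interpret the condition $w'''\ge0$ as ``dual prudence,'' relate it to the inverse S shape, and note that Prelec's function satisfies it at typical experimental parameters. Part~(b) of Theorem~\ref{thm:few} uses this condition. We include that theorem mainly because it marks the boundary for the construction that follows it.

Theorem~\ref{thm:many} is in the spirit of the theorems of \citet{sonnenschein}, \citet{mantel} and \citet{debreu}, which show that well-behaved consumers can generate almost any aggregate excess demand. Our proof does not use those results. It starts from the classical integral formula for fractional powers \citep[see][Chapter V]{bhatia}. We know of no earlier result of this kind for parametric weighting functions, and of no earlier bounds on the performance of the simple policies when observers disagree.

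\section{Behavioral Model}\label{sec:model}

A \emph{weighting function} is a continuous, strictly increasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$ that is continuously differentiable on $(0,1)$. It is \emph{inverse S-shaped} if, for some $\ell\in(0,1)$, it is strictly concave on $[0,\ell]$ and strictly convex on $[\ell,1]$. A \emph{population} is a list $w_1,\dots,w_n$ of inverse S-shaped weighting functions, one for each individual.

An \emph{allocation} of $r\in(0,n)$ units is a vector $\vp\in[0,1]^n$ with $\sum_j p_j=r$. In the model of \citet{hbkl}, its perceived welfare is $\sum_i\sum_j t_{ji}w_i(p_j)$, where $t_{ji}$ is the priority that observer $i$ gives to recipient $j$. We take $t_{ji}=1/n$ throughout, so the perceived welfare is
\begin{equation}\label{eq:welfare}
\sigma(\vp)=\sum_{j=1}^n W(p_j),\qquad\text{where}\quad W=\frac1n\sum_{i=1}^n w_i .
\end{equation}
For a harm the goal is to minimize $\sigma$, and for a benefit the goal is to maximize it. We write $\smin$ and $\smax$ for the two optimal values.

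\xhdr{Simple policies}
An allocation is a \emph{pool policy} if, for some $x$, all but at most one of its coordinates lie in $\{0,x\}$. It is a \emph{two-tier policy} if, for some $x$, all but at most one of its coordinates lie in $\{x,1\}$. Theorems 1 and 3 of \citet{hbkl}, applied to $W$, say the following.
\begin{quote}
\emph{Suppose that $W$ is inverse S-shaped with inflection point $\ell$. Every minimizer of $\sigma$ has at most one coordinate in $(0,\ell)$, and its coordinates in $[\ell,1]$ are all equal. Every maximizer has at most one coordinate in $(\ell,1)$, and its coordinates in $[0,\ell]$ are all equal.}
\end{quote}
In this case, then, every minimizer is a pool policy and every maximizer is a two-tier policy.

\xhdr{Prescribing the tiers}
Let $H$ and $G$ be disjoint, nonempty, finite subsets of $(0,1)$. We think of $H$ as the desired tiers for a harm and of $G$ as the desired tiers for a benefit. A function $f:[0,1]\to[0,1]$ \emph{marks} $(H,G)$ if $f^{-1}(0)=H$ and $f^{-1}(1)=G$. A population \emph{implements} $(H,G)$ if $\kappa W+A$ marks $(H,G)$ for some $\kappa>0$ and some affine function $A$.

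\begin{lemma}\label{lem:implement}
Suppose that a population implements $(H,G)$. If some allocation of $r$ units lies in $H^n$, then the minimizers of $\sigma$ are exactly the allocations of $r$ units that lie in $H^n$. If in addition $H$ is linearly independent over the rationals, the minimizer is unique up to permuting individuals. The same statements hold for $G$ and the maximizers.
\end{lemma}

\section{Populations with Few Tiers}\label{sec:few}

We first show that a good deal of disagreement is harmless. The argument uses one lemma for each family. All the inequalities below are on $(0,1)$.

\begin{lemma}\label{lem:prelec}
A Prelec function $w=P_{\alpha,\beta}$ has $w''<0$ near $0$ and $w''>0$ near $1$, and it satisfies $(p\,w''(p))'>0$. If $\alpha\beta\le1$, it also satisfies $w'''>0$.
\end{lemma}

\begin{lemma}\label{lem:llo}
An LLO function $w$ has $w''<0$ near $0$ and $w''>0$ near $1$, and it satisfies $w'''>0$.
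\end{lemma}

\begin{theorem}\label{thm:few}
Suppose that either
\begin{enumerate}
\item[(a)] every $w_i$ is a Prelec function; or
\item[(b)] every $w_i$ is an LLO function or a Prelec function with $\alpha\beta\le1$.
\end{enumerate}
The parameters may differ between individuals. Then $W$ is inverse S-shaped. Consequently, for every $r$, every minimizer of $\sigma$ is a pool policy and every maximizer is a two-tier policy.
\end{theorem}
\begin{proof}
Since $W$ is a finite average, Lemmas~\ref{lem:prelec} and~\ref{lem:llo} show that $W''$ is negative near $0$ and positive near $1$. In case (a) the function $pW''(p)$ is strictly increasing, and in case (b) the function $W''$ is strictly increasing. In both cases $W''$ has exactly one zero in $(0,1)$, so $W$ is inverse S-shaped. The rest follows from the result quoted in Section~\ref{sec:model}.
\end{proof}

\section{Populations with Arbitrary Tiers}\label{sec:many}

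The two cases of Theorem~\ref{thm:few} rely on different inequalities, and we now show that they cannot be merged.

Fix $H$ and $G$ as in Section~\ref{sec:model}, and put $Q=H\cup G$ and $d=2|Q|$. Choose $\eta>0$ so that $Q$ lies in the interior of $I=[\eta,1-\eta]$. Let $X$ be the Banach space of continuous functions on $[0,1]$ whose restriction to $I$ is twice continuously differentiable, with norm
\[
\|f\|=\max_{[0,1]}|f|+\max_I|f'|+\max_I|f''| .
\]
We measure derivatives only on $I$ because Prelec and LLO functions have infinite slope at $0$ and $1$. Define the linear map $J:X\to\reals^d$ by $Jf=(f(q),f'(q))_{q\in Q}$, and note that $|Jf|_\infty\le\|f\|$. Our target is the function
\begin{equation}\label{eq:target}
F(p)=\frac{\prod_{q\in H}(p-q)^2}{\prod_{q\in H}(p-q)^2+\prod_{q\in G}(p-q)^2},
\end{equation}
which is smooth on $[0,1]$ and marks $(H,G)$.

We need three lemmas. The first says that the two families can approximate any target. Approximation alone would not suffice, since a tiny error can break the ties between the desired tiers. The second lemma says which errors must be removed, and the third supplies observers who can remove them.

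\begin{lemma}\label{lem:dense}
Fix $\beta\in(1,2)$. The functions
\begin{equation}\label{eq:form}
A+a_0P_{\alpha,\beta}+\sum_{j=1}^m a_jL_{\gamma_j,\delta_j},
\end{equation}
where $A$ is affine, $m\ge0$, $a_0,\dots,a_m>0$, $\alpha,\gamma_j\in(0,1)$ and $\delta_j>1$, are dense in $X$.
\end{lemma}

\begin{lemma}\label{lem:stable}
There is an $\epsilon>0$ such that every $f\in X$ with $\|f-F\|<\epsilon$ and $Jf=JF$ marks $(H,G)$.
\end{lemma}

\begin{lemma}\label{lem:control}
There are $\gamma\in(0,1)$ and $\vs^*\in(1,\infty)^d$ with the following property. Put $C(\vs)=\sum_{j=1}^d L_{\gamma,s_j}$. Then $\vs\mapsto C(\vs)$ is a continuous map from $(1,\infty)^d$ to $X$, and the smooth map $\vs\mapsto JC(\vs)$ has an invertible derivative at $\vs^*$.
\end{lemma}

\begin{theorem}\label{thm:many}
Let $\beta\in(1,2)$, and let $H$ and $G$ be disjoint, nonempty, finite subsets of $(0,1)$. There is an $\alpha\in(0,1)$ such that, for every sufficiently large $n$, some population of $n$ individuals implements $(H,G)$ and contains only LLO functions and copies of $P_{\alpha,\beta}$. The number of distinct functions in the population is bounded independently of $n$.
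\end{theorem}
\begin{proof}
Take $\epsilon$ from Lemma~\ref{lem:stable}, and take $\gamma$, $\vs^*$ and $C$ from Lemma~\ref{lem:control}. Let $U\subset(1,\infty)^d$ be an open neighborhood of $\vs^*$ on which $\|C(\vs)-C(\vs^*)\|<\epsilon/2$. By the inverse function theorem, there is an $\epsilon'\in(0,\epsilon/2)$ such that
\begin{equation}\label{eq:open}
\text{every $y\in\reals^d$ with $|y-JC(\vs^*)|_\infty<\epsilon'$ equals $JC(\vs)$ for some $\vs\in U$.}
\end{equation}
By Lemma~\ref{lem:dense}, there is a function $g$ of the form (\ref{eq:form}) with $\|C(\vs^*)+g-F\|<\epsilon'$. This fixes $\alpha$, and nothing so far depends on $n$.

Next we turn the coefficients of $g$ into numbers of people. Put $T=d+a_0+\dots+a_m$ and $N=\lfloor n/T\rfloor$, and define
\[
n_j=\lfloor Na_j\rfloor\quad(1\le j\le m),\qquad n_0=n-dN-\sum_{j=1}^m n_j .
\]
Then $n_0\ge Na_0\ge0$, and $n_j/N\to a_j$ as $n\to\infty$ for each $0\le j\le m$. Let $g_n$ be obtained from $g$ by replacing every $a_j$ with $n_j/N$. Then $g_n\to g$ in $X$, so for all large $n$,
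\[
\|C(\vs^*)+g_n-F\|<\epsilon' .
\]

For such an $n$, apply (\ref{eq:open}) to $y=JF-Jg_n$. We obtain $\vs\in U$ such that $f=C(\vs)+g_n$ satisfies $Jf=JF$. Also $\|f-F\|<\epsilon/2+\epsilon'<\epsilon$. By Lemma~\ref{lem:stable}, $f$ marks $(H,G)$.

Finally, form a population with $N$ copies of each of $L_{\gamma,s_1},\dots,L_{\gamma,s_d}$, with $n_0$ copies of $P_{\alpha,\beta}$, and with $n_j$ copies of $L_{\gamma_j,\delta_j}$ for $1\le j\le m$. It has $n$ members and at most $d+m+1$ distinct functions. Its average satisfies $f=(n/N)W+A$, so it implements $(H,G)$.
\end{proof}

Together, the two theorems locate the threshold exactly.

\begin{corollary}\label{cor:threshold}
Fix $B>0$, and consider populations made up of LLO functions and Prelec functions with $\beta\le B$.
\begin{enumerate}
\item If $B\le1$, every optimal allocation of a harm or a benefit has at most three tiers.
\item If $B>1$, then for every $k$ and all sufficiently large $n$ there is such a population with the following property. For any positive integers $n_1+\dots+n_k=n$, there is an $r$ for which the minimizer is unique up to permutation and has exactly $k$ tiers, of sizes $n_1,\dots,n_k$. The same population has the same property for maximizers.
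\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:few}(b). For part 2, choose $1<\beta<\min\{B,2\}$ and disjoint $k$-element sets $H,G\subset(0,1)$, each linearly independent over the rationals. Take the population from Theorem~\ref{thm:many}. Apply Lemma~\ref{lem:implement} with $r=\sum_i n_iq_i$, where $q_1,\dots,q_k$ are the elements of $H$ for minimizers and of $G$ for maximizers.
\end{proof}

Outside the parametric families, a large population is not needed, and one dissenting observer is enough.

\begin{proposition}\label{prop:dissenter}
Let $H$ and $G$ be disjoint, nonempty, finite subsets of $(0,1)$. For every $n\ge2$, some population with $w_2=\dots=w_n$ implements $(H,G)$. In particular, for suitable $r$, the optimal allocation can be unique up to permutation and give all $n$ individuals different probabilities.
\end{proposition}

\subsection{Examples and Discussion}

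\xhdr{A small instance}
The cancellation behind Theorem~\ref{thm:many} is already visible with two functions in the limiting case $\alpha=\gamma=1$. Multiplying out shows that
\[
p^{3/2}-\frac{1.458}{p+0.99}-1.7\,p+1.476=\frac{(\sqrt p-0.3)^2(\sqrt p-0.6)^2(\sqrt p+0.1)}{p+0.99}.
\]
Up to an affine term, the left side is $P_{1,3/2}+aL_{1,\delta}$ with $\delta=199/99$ and $a\approx0.74$. The right side is nonnegative and vanishes exactly at $0.09$ and $0.36$. So for this mixture, any allocation that gives some people a 9\% risk and all the others a 36\% risk minimizes the perceived harm for its total. Nobody is spared, and there are two separate pools.

\xhdr{What the construction means}
A count of tiers is not a robust consequence of inverse S-shaped weighting. It depends on a further condition, such as agreement among observers or one of the hypotheses of Theorem~\ref{thm:few}. In particular, an analyst who fits every subject with a Prelec function, or every subject with an LLO function, will always predict few tiers. That prediction follows from the choice of family and holds whatever the data are.

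The theorem also has limits. Its proof takes the curvature parameters close to $1$, and it gives no explicit bound on the size of the population. It identifies the optimal policies, but it does not say that they are much better than the simple ones. We turn to the size of that gap next.

\section{The Perceived Cost of Simple Policies}\label{sec:cost}

We now allow arbitrary populations of inverse S-shaped functions. Write $\rho=r/n\in(0,1)$, and define
\[
R(\rho)=\frac{(1+\sqrt{1-\rho})^2}{1+2\sqrt{1-\rho}},\qquad s=\min_{\rho\le x\le1}\frac{W(x)}{x}.
\]
The factor $R(\rho)$ decreases from $4/3$ to $1$ as $\rho$ goes from $0$ to $1$. The number $s$ is the least perceived harm per unit that a single pool can offer, if we ignore rounding. Since $W(1)=1$, we have $s\le1$. The next two lemmas compare $sr$ with the best pool policy and with the optimum.

\begin{lemma}\label{lem:pool}
Some pool policy $\vp$ has $\sigma(\vp)\le s(r+1)$.
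\end{lemma}

\begin{lemma}\label{lem:lower}
Every allocation $\vp$ has $\sigma(\vp)\ge sr/R(\rho)$.
\end{lemma}

\begin{theorem}\label{thm:harm}
Consider allocating $r=\rho n$ units of harm, where $0<\rho<1$.
\begin{enumerate}
\item In every population, some pool policy has perceived harm at most $(1+1/r)\,R(\rho)\,\smin$.
\item For every $\rho$ and every $\epsilon>0$, there are two inverse S-shaped functions with the following property. For all sufficiently large $n$, there is a population using only these two in which every pool policy has perceived harm at least $(R(\rho)-\epsilon)\,\smin$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Lemmas~\ref{lem:pool} and~\ref{lem:lower}. For part 2, put $\tau=\sqrt{1-\rho}$ and $a=1-\tau$, so that $\rho=a(1+\tau)$. Define
\[
u_1(p)=\min\{p/\rho,1\},\qquad u_2(p)=\max\{0,(p-a)/\tau\},\qquad W_0=a\,u_1+\tau\,u_2 .
\]
Then $W_0(p)=p$ for $p\ge\rho$, and $W_0(a)=a/(1+\tau)$. We first evaluate policies under $W_0$, as $n\to\infty$.

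In a pool policy, the people with the common probability $x$ carry at least $r-1$ units, so $x\ge\rho-1/n$. The perceived harm is therefore at least
\[
(r-1)\min_{\rho-1/n\le x\le1}\frac{W_0(x)}{x}=(\rho-o(1))\,n .
\]
On the other hand, we may give probability $1$ to $\lfloor an\rfloor$ people and divide the remaining harm equally among the others. Their common probability tends to $(\rho-a)/\tau=a$. The perceived harm per person then tends to
\[
a+\tau W_0(a)=a\,\frac{1+2\tau}{1+\tau}=\frac{\rho}{R(\rho)} .
\]

It remains to replace $u_1$ and $u_2$ with inverse S-shaped functions. Each $u_i'$ is a nonnegative monotone step function with integral $1$. It is thus an $L^1$ limit of positive continuous functions with integral $1$ that first strictly decrease and then strictly increase, with the turning point near $1$ for $u_1$ and near $0$ for $u_2$. Integrating, we obtain for any $\xi>0$ inverse S-shaped functions $v_i$ with $|v_i-u_i|\le\xi$. Give $v_1$ to $\lfloor an\rfloor$ individuals and $v_2$ to the rest. Then $|W-W_0|\le\xi+1/n$, and so
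\begin{equation}\label{eq:tight}
\sigma(\vp)\ge(\rho-\xi-o(1))\,n\ \text{ for every pool policy $\vp$},\qquad
\smin\le\Big(\frac{\rho}{R(\rho)}+\xi+o(1)\Big)n .
\end{equation}
Taking $\xi$ small enough proves part 2.
\end{proof}

\begin{theorem}\label{thm:benefit}
Consider allocating $r=\rho n\ge1$ units of benefit, where $0<\rho<1$.
\begin{enumerate}
\item In every population, some two-tier policy has perceived benefit at least $(1-1/r)\,\frac{1+\sqrt\rho}{2}\,\smax$.
\item For every $\rho$ and every $\epsilon>0$, there are two inverse S-shaped functions with the following property. For all sufficiently large $n$, there is a population using only these two in which every two-tier policy has perceived benefit at most $\big(\frac{1+\sqrt\rho}{2}+\epsilon\big)\,\smax$.
\end{enumerate}
\end{theorem}
\begin{proof}
The reflection $\tilde w(p)=1-w(1-p)$ of an inverse S-shaped function is inverse S-shaped. Let $\tilde\sigma$ be the perceived welfare of the reflected population. The map $\vp\mapsto\mathbf{1}-\vp$ matches allocations of $r$ units with allocations of $n-r$ units, and it matches two-tier policies with pool policies. Moreover, $\sigma(\vp)=n-\tilde\sigma(\mathbf{1}-\vp)$. Put $\tau=\sqrt\rho$. Since $1/R(1-\rho)=1-\tau^2/(1+\tau)^2$, we have
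\begin{equation}\label{eq:reflect}
\frac{n-r}{R(1-\rho)}=(n-r)-r\,\frac{1-\tau}{1+\tau}.
\end{equation}

Let $\tilde s\le1$ be the number $s$ for the reflected population and the total $n-r$. Put $V=n-\tilde s(n-r)$, so that $V\ge r$. By Lemma~\ref{lem:pool}, some two-tier policy has perceived benefit at least $V-\tilde s\ge V-1\ge(1-1/r)V$. By Lemma~\ref{lem:lower} and (\ref{eq:reflect}),
\[
\smax\le n-\frac{\tilde s(n-r)}{R(1-\rho)}=V+\tilde s\,r\,\frac{1-\tau}{1+\tau}\le V+V\,\frac{1-\tau}{1+\tau}=\frac{2V}{1+\tau}.
\]
This proves part 1.

For part 2, take the population from the proof of Theorem~\ref{thm:harm} with $1-\rho$ in place of $\rho$, and reflect it. By (\ref{eq:tight}), every two-tier policy has perceived benefit at most $(\rho+\xi+o(1))n$. By (\ref{eq:tight}) and (\ref{eq:reflect}), $\smax\ge(2\rho/(1+\tau)-\xi-o(1))n$. Taking $\xi$ small enough completes the proof.
\end{proof}

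\subsection{Examples and Discussion}

\xhdr{Shortlists}
In the tight example for benefits, the policy that beats every two-tier policy is a shortlist. About $\sqrt{rn}$ people each receive a probability of about $\sqrt{r/n}$, and everyone else is excluded. The example in the introduction is the case $\rho=1/4$. For a scarce benefit, the guarantee approaches one half. In the tight example for harms, the better policy assigns the harm to some people with certainty and spreads the remainder evenly over everyone else. Thus disagreement can exchange the two forms: the form that a common weighting function predicts for harms can do better for benefits, and conversely.

\xhdr{What remains of the explanation}
Although the exact optimum can have any number of tiers, the gain from using them is bounded. When $r$ is large, the best pool policy exceeds the minimum perceived harm by at most about a third, and the best two-tier policy achieves at least about half of the maximum perceived benefit. If we assume only that each observer's function is inverse S-shaped, then the bounds of Theorems~\ref{thm:harm} and~\ref{thm:benefit} are the best possible guarantees for large populations.

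\section{Conclusion and Future Directions}\label{sec:conclusion}

We have asked how far the simple form of perceived-optimal lotteries extends when observers weight probabilities differently. It extends to all Prelec populations, to all LLO populations, and to their mixtures when $\beta\le1$. Once any larger range of $\beta$ is allowed, mixtures can have arbitrary tiers. For general inverse S-shaped populations, the simple policies keep an approximation guarantee whose asymptotic value we have found for every $\rho$.

Several questions remain. The tight examples of Section~\ref{sec:cost} are not parametric, and we do not know the worst-case loss for mixtures of Prelec and LLO functions. We also do not know how many distinct parametric functions are needed to produce $k$ tiers, or how many tiers are possible when $\alpha$ and $\gamma$ are kept away from $1$. Finally, if observers disagree about priorities as well as probabilities, then each recipient is evaluated through a different average of the $w_i$. Our bounds do not cover that case.

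\appendix
\section{Proofs Deferred from the Main Text}

\subsection{Proof of Lemma~\ref{lem:implement}}
\begin{proof}
Let $f=\kappa W+A$ mark $(H,G)$. The sum $\sum_jA(p_j)$ is the same for all allocations of $r$ units, so $\sigma(\vp)$ and $\sum_jf(p_j)$ have the same minimizers and maximizers. The latter sum lies in $[0,n]$. It equals $0$ exactly when $\vp\in H^n$, and it equals $n$ exactly when $\vp\in G^n$. If $H$ is linearly independent over the rationals, the equation $\sum_{q\in H}n_qq=r$ determines the number $n_q$ of people who receive each probability $q$. The same holds for $G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prelec}}
\begin{proof}
Put $\nu=1-\alpha\in(0,1)$, and define the positive functions
\[
y=\frac{1}{-\ln p},\qquad u=\alpha\beta\,y^{\nu},\qquad v=\nu y .
\]
Since $py'=y^2$, we have $pu'=uv$ and $pv'=v^2/\nu$. Also $pw'=uw$, so $w'>0$. Taking the logarithmic derivative of $w'=uw/p$ gives
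\[
p\,w''=D\,w',\qquad\text{where}\quad D=u+v-1 .
\]
As $p\to0$ we have $D\to-1$, and as $p\to1$ we have $D\to\infty$. This gives the signs of $w''$ near the endpoints. Differentiating again,
\[
p\,(p\,w'')'=\big(D^2+uv+v^2/\nu\big)\,w'>0 .
\]
Subtracting $pw''$ yields $p^2w'''=(D^2+E)\,w'$, where
\[
E=uv+v^2/\nu-D=(u-1)v-(u-1)+v^2/\nu .
\]
It suffices to show that $E>0$ when $\alpha\beta\le1$.

If $u<1$, put $x=1-u\in(0,1)$. Then $E=x-xv+v^2/\nu\ge x^2-xv+v^2>0$.

If $u\ge1$, then $y^\nu\ge u\ge1$, so $y\ge1$. By the concavity of $y\mapsto y^\nu$,
\[
u-1\le y^\nu-1\le\nu(y-1)<\nu y^2=v^2/\nu .
\]
Since $(u-1)v\ge0$, we again have $E>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:llo}}
\begin{proof}
Let $w=L_{\gamma,\delta}$. Put $h=p(1-p)$, $z=h'=1-2p$, $y=1-2w$ and $D=\gamma y-z$. Since
\[
\ln\frac{w}{1-w}=\ln\delta+\gamma\ln\frac{p}{1-p},
\]
we have $hw'=\gamma w(1-w)=\gamma(1-y^2)/4>0$. Taking the logarithmic derivative gives $hw''=Dw'$. As $p\to0$ we have $D\to\gamma-1<0$, and as $p\to1$ we have $D\to1-\gamma>0$. This gives the signs of $w''$ near the endpoints. Next,
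\[
hD'=-2\gamma hw'+2h=-\frac{\gamma^2(1-y^2)}{2}+\frac{1-z^2}{2},
\qquad\text{so}\qquad
hD'-zD=\frac{1-\gamma^2+D^2}{2}.
\]
Differentiating $w''=Dw'/h$, we conclude that
\[
h^2w'''=(D^2+hD'-zD)\,w'=\frac{1-\gamma^2+3D^2}{2}\,w'>0 .
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dense}}\label{app:dense}
\begin{proof}
We begin with a continuity fact. As elements of $X$, the functions $P_{\alpha,\beta}$ and $L_{\gamma,\delta}$ depend continuously on their parameters, for $\alpha,\gamma\in(0,1]$ and $\beta,\delta>0$. For the derivatives on $I$, this holds because both formulas are jointly smooth in the parameters and in $p\in(0,1)$. For the values on $[0,1]$, it holds because increasing functions that converge pointwise to a continuous function on $[0,1]$ converge uniformly.

At $\alpha=1$, and at $\gamma=1$ with $\delta=1+1/t$, the two formulas become
\[
p^\beta\qquad\text{and}\qquad M_t(p)=\frac{(1+t)p}{p+t}\quad(t>0).
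\]
Let $K$ be the closure in $X$ of the set of functions $A+a_0p^\beta+\sum_{j=1}^m a_jM_{t_j}$ with $A$ affine, $a_0,\dots,a_m\ge0$ and $t_j>0$. By the continuity fact, each such function is a limit of functions of the form (\ref{eq:form}). So it suffices to prove that the closed convex cone $K$ is all of $X$.

For $t>0$, define
\[
h_t(p)=\frac{p^2}{p+t}=p-\frac{t}{1+t}\,M_t(p)=p-t+\frac{t^2}{p+t}.
\]
The second expression shows that $-h_t\in K$. We claim that $h_t\in K$ as well. The substitution $t=px$ gives
\begin{equation}\label{eq:integral}
\int_0^\infty h_t(p)\,t^{\beta-2}\,dt=c\,p^\beta,\qquad\text{where}\quad c=\int_0^\infty\frac{x^{\beta-2}}{1+x}\,dx .
\end{equation}
Here $0<c<\infty$ because $1<\beta<2$, and both sides vanish at $p=0$. On $[0,1]$ we have $0\le h_t\le1/(1+t)$. On $I$ we have
\[
0\le h_t'=\frac{p(p+2t)}{(p+t)^2}\le\frac{2}{\eta+t},\qquad 0\le h_t''=\frac{2t^2}{(p+t)^3}\le\frac{2}{\eta+t}.
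\]
Thus $\|h_t\|\le5/(\eta+t)$. The map $t\mapsto h_t$ is continuous from $(0,\infty)$ to $X$, so the integral in (\ref{eq:integral}) converges absolutely in $X$. For any $t_0>0$ and $\xi>0$, we can therefore write
\[
\int_{t_0}^{t_0+\xi}h_t\,t^{\beta-2}\,dt=c\,p^\beta+\int_{(0,t_0)\cup(t_0+\xi,\infty)}(-h_t)\,t^{\beta-2}\,dt .
\]
The last integral is a limit in $X$ of finite nonnegative combinations of the functions $-h_t$, so the right side lies in $K$. Dividing by $\xi\,t_0^{\beta-2}$ and letting $\xi\to0$ gives $h_{t_0}\in K$, as claimed.

It follows that the closed linear subspace $Y=K\cap(-K)$ contains the affine functions and every $h_t$. Hence it contains $t/(p+t)$ for every $t>0$. If $Y$ contains $1,p,\dots,p^{j-1}$, then it contains
\[
(-t)^j\Big(\frac{t}{p+t}-\sum_{i=0}^{j-1}\Big(-\frac pt\Big)^i\Big)=\frac{p^j}{1+p/t},
\]
which tends to $p^j$ in $X$ as $t\to\infty$. By induction, $Y$ contains all polynomials. By the Weierstrass theorem applied to second derivatives, it contains $C^2[0,1]$.

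Finally, let $f\in X$, and let $g\in C^2[0,1]$ agree with $f$ on $I$. The continuous function $f-g$ vanishes on $I$, so it is a uniform limit of smooth functions that vanish on $I$. This limit also holds in $X$. Therefore $f\in Y$, and $K=X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
By (\ref{eq:target}), $F$ has a zero of order exactly two at each point of $H$, and $1-F$ has a zero of order exactly two at each point of $G$. So there are a number $c\in(0,1/4)$ and disjoint open intervals $U_q\subset I$ with $q\in U_q$, for $q\in Q$, such that
\begin{itemize}
\item $F''\ge c$ and $F\le1/4$ on $U_q$ for $q\in H$;
\item $F''\le-c$ and $F\ge3/4$ on $U_q$ for $q\in G$.
\end{itemize}
On the compact set $[0,1]\setminus\bigcup_qU_q$ we have $c'\le F\le1-c'$ for some $c'>0$. Put $\epsilon=\min\{c,c'\}$, and suppose that $\|f-F\|<\epsilon$ and $Jf=JF$.

Outside the intervals, $0<f<1$. On $U_q$ with $q\in H$, the function $f$ is strictly convex, is less than $1/2$, and has $f(q)=f'(q)=0$. Hence $0<f<1/2$ on $U_q\setminus\{q\}$. In the same way, for $q\in G$ we have $f(q)=1$ and $1/2<f<1$ on $U_q\setminus\{q\}$. So $f$ marks $(H,G)$.
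\end{proof}

\subsection{Proof of Lemma~\ref{lem:control}}
\begin{proof}
The continuity of $C$ follows from the continuity fact in Appendix~\ref{app:dense}. The $j$th column of the derivative of $\vs\mapsto JC(\vs)$ is $J(\partial_\delta L_{\gamma,\delta})$, evaluated at $\delta=s_j$. First take $\gamma=1$, and write $\delta=1+1/t$ with $t>0$. Then
\[
\partial_\delta L_{1,\delta}=t^2\phi_t,\qquad\text{where}\quad
\phi_t(p)=\frac{p(1-p)}{(p+t)^2},\qquad
\phi_t'(p)=\frac{1-2p}{(p+t)^2}-\frac{2p(1-p)}{(p+t)^3}.
\]
We claim that the vectors $J\phi_t$, for $t>0$, span $\reals^d$. Suppose that
\[
\sum_{q\in Q}\big(a_q\phi_t(q)+b_q\phi_t'(q)\big)=0\qquad\text{for all }t>0 .
\]
The left side is a rational function of $t$, so all its partial fraction coefficients vanish. The coefficient of $(t+q)^{-3}$ is $-2b_q\,q(1-q)$, so $b_q=0$. The coefficient of $(t+q)^{-2}$ is then $a_q\,q(1-q)$, so $a_q=0$. This proves the claim.

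Choose $t_1,\dots,t_d$ so that the vectors $J\phi_{t_j}$ form a basis, and put $s_j^*=1+1/t_j$. The determinant of the derivative at $\vs^*$ is nonzero for $\gamma=1$ and is continuous in $\gamma$. It is therefore nonzero for some $\gamma\in(0,1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dissenter}}
\begin{proof}
Choose $\zeta>0$ with $H\cup G\subset(2\zeta,1-2\zeta)$. Use a smooth partition of unity to join the function in (\ref{eq:target}) on $[2\zeta,1-2\zeta]$ to $\frac12-\frac12p^2$ on $[0,\zeta]$ and to $\frac12+\frac12(1-p)^2$ on $[1-\zeta,1]$. On the two transition intervals we are averaging numbers in $(0,1)$. The result is therefore a smooth function $f$ that marks $(H,G)$, with $f''=-1$ on $[0,\zeta]$ and $f''=1$ on $[1-\zeta,1]$.

Let $\chi(p)=\min\{p/\zeta,\,1,\,(1-p)/\zeta\}$, and choose $M>\max|f''|$. Define $\Phi_+$ and $\Phi_-$ by
\[
\Phi_\pm''=f''\pm M\chi,\qquad \Phi_\pm(0)=\Phi_\pm(1)=0 .
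\]
Then $\Phi_+''$ is negative before $\zeta/M$ and positive after it, and $\Phi_-''$ is negative before $1-\zeta/M$ and positive after it. For small $c>0$, the functions
\[
w_1(p)=p+c\,\Phi_+(p),\qquad w_2(p)=\dots=w_n(p)=p+\frac{c}{n-1}\,\Phi_-(p)
\]
are strictly increasing, so they are inverse S-shaped weighting functions. Their average satisfies $nW''=2cf''$. Hence $f-\frac{n}{2c}W$ is affine, and the population implements $(H,G)$.

For the last statement, let $H$ (or $G$, for a benefit) consist of $n$ numbers that are linearly independent over the rationals, let $r$ be their sum, and apply Lemma~\ref{lem:implement}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pool}}
\begin{proof}
Choose $x\in[\rho,1]$ with $W(x)=sx$, and let $k=\lceil r/x\rceil$. Since $r/x\le n$, we have $k\le n$. Give probability $r/k\le x$ to $k$ people and probability $0$ to the rest. The perceived harm is at most $kW(x)=skx\le s(r+x)\le s(r+1)$.
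\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}
\begin{proof}
An inverse S-shaped function $w$ with inflection point $\ell$ is the sum of $w(\min\{p,\ell\})$, which is concave, and $\max\{0,w(p)-w(\ell)\}$, which is convex. Both parts are nondecreasing and vanish at $0$. Averaging over the population, we can write $W=f+g$, where $f$ is concave, $g$ is convex, and both are nondecreasing and vanish at $0$.

We must show that the mean of $W$ under the empirical distribution of $\vp$ is at least $s\rho/R(\rho)$. The distributions on $\{p_1,\dots,p_n\}$ with mean $\rho$ form a polytope defined by nonnegativity and two equations. Its vertices are supported on at most two points, and the mean of $W$ is minimized at a vertex. For the point mass at $\rho$, we have $W(\rho)\ge s\rho\ge s\rho/R(\rho)$.

So consider a distribution with mass $m$ at $a$ and mass $1-m$ at $b$, where $0\le a<\rho<b\le1$ and $ma+(1-m)b=\rho$. Put $z=a/\rho\in[0,1)$ and $E=mW(a)+(1-m)W(b)$. By concavity and monotonicity, $f(a)\ge zf(\rho)$ and $f(b)\ge f(\rho)$. Together with Jensen's inequality for $g$, this gives
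\begin{equation}\label{eq:first}
E\ge g(\rho)+(mz+1-m)f(\rho)=W(\rho)-m(1-z)f(\rho)\ge s\rho-m(1-z)f(\rho).
\end{equation}
We also have $W(a)\ge zf(\rho)$ and $W(b)\ge sb$. Since $(1-m)b=\rho(1-mz)$, this gives
\begin{equation}\label{eq:second}
E\ge mzf(\rho)+s\rho(1-mz).
\end{equation}
Multiply (\ref{eq:first}) by $z$ and (\ref{eq:second}) by $1-z$, and add. The terms in $f(\rho)$ cancel, leaving
\[
E\ge s\rho\,\big(1-mz(1-z)\big).
\]

Put $\tau=\sqrt{1-\rho}$. Since $b\le1$, we have $\rho\le ma+1-m$, which means that $m(1-\rho z)\le\tau^2$. Moreover,
\[
1-\rho z=(1+\tau)^2z(1-z)+\big(1-(1+\tau)z\big)^2\ge(1+\tau)^2z(1-z).
\]
Hence $mz(1-z)\le\tau^2/(1+\tau)^2$, and
\[
E\ge s\rho\,\frac{1+2\tau}{(1+\tau)^2}=\frac{s\rho}{R(\rho)} .
\]
\end{proof}

\end{document}
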